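# Optimal Distribution-Free Algorithms for the Max k-Armed Bandit Problem with an Unknown Critical Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max $k$-armed bandit problem only the largest payoff counts. Streeter and Smith proposed to replace parametric tail models by two criteria: one arm is best at all thresholds above an unknown critical value, and its advantage grows with the threshold. We determine how many pulls are needed under these criteria. We assign an explicit complexity $H$ to every instance and target payoff, and give a comparison-based algorithm that exceeds the target with probability $1-\delta$ in $O(H\log k\,\log(\delta^{-1}\log H))$ pulls. Under the first criterion this rate is minimax optimal up to a constant factor, over a wide range of $k$. We also determine what the second criterion is worth. Suppose that a policy which knows the distributions above the critical value, but not which arm is which, can reach in $n$ pulls a target that requires the best arm. A distribution-free policy then needs, in the worst case, $\Theta(nk)$ pulls under the first criterion and $\Theta(n\min\{k,\sqrt n\})$ pulls under both.

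## 1 Introduction

A $k$-armed bandit has $k\ge2$ arms, each returning independent payoffs from its own unknown distribution. The classical objective is the sum of the payoffs. In the *max* $k$-armed bandit problem [6] the objective is their maximum. This is the situation of anyone who runs $k$ randomized heuristics on one optimization problem and keeps the best solution found.

Streeter and Smith [17] observed that parametric families can describe the payoffs of real heuristics very poorly. They formulated two qualitative criteria under which a distribution-free method ought to succeed, and designed the algorithm Threshold Ascent around them. They gave no guarantee for it. This paper determines what can be achieved under their criteria.

### 1.1 Motivations

Let $p_i(x)$ be the probability that arm $i$ returns a payoff $>x$. Payoffs lie in $[-\infty,\infty)$, where $-\infty$ can represent a run that finds no feasible solution. Read with weak inequalities, the criteria of [17] are as follows.

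1. There are an arm $i^*$ and a threshold $t_c$ such that $p_{i^*}(x)\ge p_i(x)$ for all $i$ and all $x\ge t_c$.
2. For each $i$, the ratio $p_i(x)/p_{i^*}(x)$ is nonincreasing for $x\ge t_c$, with $0/0=0$.

These are the usual stochastic order and the hazard rate order [13], imposed only above $t_c$. Payoffs below $t_c$ may be misleading, and the algorithm is not told $t_c$.

*Example 1.* One arm returns $1$ with probability $10^{-6}$, returns $\frac34$ with probability $10^{-2}$, and otherwise returns $0$. Another 999 arms always return $\frac12$. Round-robin sampling needs about $10^9$ pulls to obtain a $1$. The good arm looks worst at first, but a few hundred pulls per arm reveal its advantage at threshold $\frac12$, after which about $10^6$ pulls suffice. If all payoffs other than $1$ are changed to $0$, the criteria still hold but the shortcut disappears.

A useful guarantee must therefore measure how visible the best arm's advantage is. Put
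$$\theta_i(x)=\arcsin\sqrt{p_i(x)} .$$
The *gap* of arm $j$ over arm $i$ is its largest advantage above the last point at which their tails cross:
$$\Delta_{ji}=\sup\{\theta_j(x)-\theta_i(x)\ :\ p_j(y)\ge p_i(y)\text{ for all }y\ge x\},$$
with $\sup\emptyset=0$. For a target $t$ with $p_j(t)>0$, define
$$H_j(t)=\sum_{i=1}^k\frac1{\max\{\Delta_{ji},\,\theta_j(t)\}^2},\qquad H(t)=\min_j H_j(t).$$
This definition requires no assumptions. We always have $H(t)\le k/\max_jp_j(t)$. In Example 1, $H(\frac34)\approx1.1\times10^6$.

Throughout, the arms are presented in uniformly random order. A policy *reaches* $t$ when it receives a payoff $>t$. We write $\log x$ for $\ln(e+x)$, and we take $0<\delta\le\frac12$. All unspecified constants are absolute.

### 1.2 Contributions

1. We present an algorithm, Threshold Tournament, that on every instance reaches any given $t$ with probability $1-\delta$ within $O(H\log k\,\log(\delta^{-1}\log H))$ pulls, where $H=H(t)$. It is given only $k$ and $\delta$ (Theorem 1). It also yields a finite-time bound on the expected maximum that is free of tail-shape assumptions (Corollary 1).
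2. We show that $H$ is the right measure under criterion 1. On every such instance, any guarantee that remains valid when the inferior arms are made worse is $\Omega(H/\log H)$ (Theorem 2). In the minimax sense, every factor in the upper bound is necessary (Theorem 3).
3. We determine, up to a constant, the slowdown caused by not knowing the distributions. It is $\Theta(k)$ under criterion 1 and $\Theta(\min\{k,\sqrt n\})$ under both criteria (Theorem 4).

### 1.3 Related Work

Most guarantees for this problem assume a tail model: generalized extreme value distributions [6, 16], second-order Pareto distributions [5, 1], a known lower bound on the tails [7], or exponential or polynomial tails [3]. Nishihara et al. [11] show that without assumptions a slowdown by a factor $k$ relative to the best arm is unavoidable.

The closest work is that of Baudry et al. [2], who also compare arms in pairs. They assume that the best tail eventually exceeds the others by a constant factor greater than one. With a growth condition on the expected maximum, they prove vanishing regret for an explore-then-commit policy. Their error bounds apply after an instance-dependent burn-in. We need no constant-factor advantage, and we bound the cost of learning explicitly from above and below. We know of no earlier matching bounds under the criteria of [17].

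Several of our tools have precedents. The halving schedule is due to Karnin et al. [8], and running it on random subsets of several sizes is an idea from Hyperband [9]. Simchowitz et al. [14] prove lower bounds for instances known up to a permutation by exchanging two arms; Lemma 3 is a Hellinger version of that idea for reaching a target. Logarithmic and quadratic losses from reducing an observation to one bit are known in two-point testing [12]. Iterated logarithms are a familiar cost of testing at an unknown scale [15].

## 2 Threshold Tournament

Threshold Ascent compares all arms at one threshold. We compare each pair of arms at the highest threshold where they differ significantly. If a significant difference exists anywhere above $t_c$, then the highest one also lies above $t_c$. The misleading payoffs are thus ignored without any attempt to locate $t_c$.

The basic step takes a set $A$ of arms, a sample size $m$, an increasing function $f$ on $[0,1]$, and a margin $\gamma$.

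> Procedure **Round**$(A,m,f,\gamma)$:
>
> 1. Pull each $i\in A$ $m$ times. Let $\hat p_i(x)$ be the fraction of these payoffs that are $>x$.
> 2. For each pair $i,j\in A$, call $x$ *decisive* if $|f(\hat p_i(x))-f(\hat p_j(x))|>2\gamma$. The arm that leads at the highest decisive thresholds wins the pair. If no threshold is decisive, choose a winner arbitrarily.
> 3. Return the $\lceil|A|/2\rceil$ arms with the fewest losses, breaking ties arbitrarily.

Step 2 is well defined because the $\hat p_i$ have finitely many steps. In the main procedure, $B\ge k$ is an integer and $\alpha=C_0\ln(\delta^{-1}\log B)$ for a sufficiently large constant $C_0$.

> Procedure **ThresholdTournament**$(B,\delta)$:
>
> 1. Initialize $A\leftarrow\{1,\dots,k\}$.
> 2. While $|A|>1$, set $m\leftarrow\lceil B/|A|\rceil$ and $A\leftarrow\mathrm{Round}\big(A,m,\arcsin\sqrt{\,\cdot\,},\sqrt{\alpha/m}\big)$.
> 3. Pull the remaining arm $B$ times.

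The procedure makes at most $n_0=B(2\lceil\log_2k\rceil+1)$ pulls.

### 2.1 Analysis

Call an arm *accurate* in a round if $|f(\hat p_i(x))-f(p_i(x))|\le\gamma$ for all $x$. Lemma 1 bounds the probability of inaccuracy. Lemma 2 shows when an arm survives a round, and Theorem 1 follows by applying it to each round.

Besides the inequalities of Bernstein and Doob, we use the following.

**The DKW inequality** [10]. *If $F$ is the empirical distribution function of $m$ independent uniform variables on $[0,1]$, then $\mathbb P[\sup_u|F(u)-u|>\varepsilon]\le2e^{-2m\varepsilon^2}$.*

**Fact 1.** *For $u,y\in[0,1]$,*
$$|\arcsin\sqrt y-\arcsin\sqrt u|\le\frac\pi2\min\left\{\sqrt{|y-u|},\ \frac{|y-u|}{\sqrt{\min\{u,1-u\}}}\right\}.$$

To see this, write $y=\sin^2a$ and $u=\sin^2b$ with $a,b\in[0,\pi/2]$. Then $y-u=\sin(a-b)\sin(a+b)$, and $\sin(a+b)$ is at least both $|\sin(a-b)|$ and $\min\{\sin b,\cos b\}$.

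**Lemma 1.** *The probability that a given arm is inaccurate is at most*

*(a) $C(\log m)e^{-\alpha/C}$, if $f=\arcsin\sqrt{\,\cdot\,}$, $\gamma=\sqrt{\alpha/m}$ and $\alpha\ge C$;*

*(b) $33/(m\gamma^2)$, if $f(u)=u^{3/4}$.*

*Proof.* By the quantile transformation it suffices to bound $\sup_u|f(F(u))-f(u)|$, with $F$ as in the DKW inequality.

(a) Fix $\lambda\ge1$ and $v\le\frac12$. Apply Bernstein's inequality to the number of points in $[0,v]$. Conditionally on that number, apply the DKW inequality to those points. With probability at least $1-4e^{-\lambda}$, this gives
$$\sup_{u\le v}|F(u)-u|\le\sqrt{\frac{F(v)\lambda}{2m}}+|F(v)-v|=O\left(\sqrt{\frac{v\lambda}m}+\frac\lambda m\right).$$
Take a union bound over $v=2^{-a}$ for $1\le a\le\lceil\log_22m\rceil$, and do the same at the other end of $[0,1]$. Except with probability $O(e^{-\lambda}\log m)$, every $u$ satisfies
$$|F(u)-u|=O\left(\sqrt{\min\{u,1-u\}\lambda/m}+\lambda/m\right).$$
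Use the first bound in Fact 1 when $\min\{u,1-u\}\le\lambda/m$, and the second otherwise. In both cases $|f(F(u))-f(u)|=O(\sqrt{\lambda/m})$. Now take $\lambda=\alpha/C$.

(b) By concavity, $|y^{3/4}-u^{3/4}|\le|y-u|u^{-1/4}$. The process $(F(u)-u)/(1-u)$ is a martingale with variance $u/(m(1-u))$. Doob's inequality therefore gives $\mathbb E\sup_{u\le v}(F(u)-u)^2\le8v/m$ for $v\le\frac12$. By symmetry, the expected supremum over $u\ge\frac12$ is at most $4/m$. Hence
$$\mathbb E\sup_{u>0}\frac{(F(u)-u)^2}{\sqrt u}\le\frac{4\sqrt2}m+\sum_{a\ge1}2^{(a+1)/2}\,\frac{8\cdot2^{-a}}m\le\frac{33}m,$$
and Markov's inequality finishes the proof. □

Say that $i$ is *separated from* $j$ if there is an $x$ such that $p_j\ge p_i$ on $[x,\infty)$ and $f(p_j(x))-f(p_i(x))>4\gamma$.

**Lemma 2.** *Let $j\in A$ and $|A|=K\ge2$. Suppose that each arm is inaccurate with probability at most $\varepsilon$, and that at most $K/8$ other arms of $A$ fail to be separated from $j$. Then $j$ survives the round with probability at least $1-9\varepsilon$.*

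*Proof.* Suppose $i$ and $j$ are accurate and $i$ is separated from $j$ at $x$. Then $x$ is decisive in favor of $j$, and no threshold above $x$ is decisive in favor of $i$. So $j$ wins the pair.

By Markov's inequality, with probability at least $1-9\varepsilon$ arm $j$ is accurate and fewer than $K/8$ arms are inaccurate. Arm $j$ then has $\ell<K/4$ losses. If $q$ arms have at most $\ell$ losses each, counting the pairs among them gives $\binom q2\le q\ell$. Thus $q\le2\ell+1\le\lceil K/2\rceil$, and $j$ survives. □

**Theorem 1.** *Consider any instance and any arm $j$.*

*(a) If $p_j(t)>0$ and $B\ge128\alpha H_j(t)$, then ThresholdTournament$(B,\delta)$ reaches $t$ with probability at least $1-\delta$.*

*(b) If $B\ge128\alpha\sum_{i\ne j}\Delta_{ji}^{-2}$, then the last remaining arm is $j$ with probability at least $1-\delta$.*

*Consequently, running the procedure with $B=k,2k,4k,\dots$ reaches any attainable $t$ with probability at least $1-\delta$ within*
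$$O\big(H\log k\,\log(\delta^{-1}\log H)\big)$$
*pulls, where $H=H(t)$.*

*Proof.* There are $\lceil\log_2k\rceil$ rounds, and $k,m\le B$. By Lemma 1(a), a large enough $C_0$ makes the sum of $9\varepsilon$ over all rounds at most $\delta/2$. It also makes $e^{-\alpha}\le\delta/2$.

(a) Write $\theta=\theta_j(t)$. Consider a round with $K$ arms in which $\theta\le4\gamma$. An arm not separated from $j$ has $\Delta_{ji}\le4\gamma$, so it contributes at least
$$\frac1{16\gamma^2}\ge\frac B{16\alpha K}\ge\frac{8H_j(t)}K$$
to $H_j(t)$. There are therefore at most $K/8$ such arms. By Lemma 2, with probability at least $1-\delta/2$, arm $j$ enters the first round with $\theta>4\gamma$, or enters step 3 if there is no such round.

In either case $j$ then receives at least $16\alpha/\theta^2$ fresh pulls. Since $p_j(t)=\sin^2\theta\ge4\theta^2/\pi^2$, they all miss the target with probability at most $e^{-\alpha}$.

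(b) The same count applies in every round.

For the last statement, note that $k\le\frac{\pi^2}4H$. The first $B$ in the sequence with $B\ge128\alpha H$ is therefore $O(H\log(\delta^{-1}\log H))$. All runs up to and including that one take $O(B\log k)$ pulls. □

### 2.2 Discussion

**The Expected Maximum.** Part (b) gives a guarantee in the form used in [5, 1, 2].

**Corollary 1.** *Suppose $B\ge128\alpha H_\infty$, where $H_\infty=\sum_{i\ne i^*}\Delta_{i^*i}^{-2}$. Given $n\ge n_0$ pulls, run ThresholdTournament$(B,\delta)$ and spend the remaining pulls on its last arm. Let $M$ be the largest payoff received, and let $M^*$ be the largest of $n$ payoffs from $i^*$. Then for all $x$,*
$$\mathbb P[M>x]\ge(1-\delta)(1-n_0/n)\,\mathbb P[M^*>x].$$
*For nonnegative payoffs, the same inequality holds between $\mathbb EM$ and $\mathbb EM^*$.*

*Proof.* The left side is at least $(1-\delta)(1-(1-p_{i^*}(x))^{n-n_0})$. Use the concavity of $v\mapsto1-(1-p)^v$, and integrate over $x$ for the second claim. □

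With $\delta=1/n$ and $B$ of order $H_\infty\log n$, the relative loss is $O(H_\infty\log k\log n/n)$, whatever the shape of the tails. If $H_\infty$ is finite but unknown, taking $B=\lceil\log^2n\rceil$ satisfies the hypothesis for all large $n$.

**Comparison with Threshold Ascent.** No setting of its parameters gives Threshold Ascent the guarantee of Theorem 1. That algorithm starts with threshold $T=0$ and raises it whenever $s$ payoffs exceed it. It pulls the arm that maximizes
$$U(\mu,v)=\mu+\frac{a+\sqrt{2v\mu a+a^2}}v.$$
Here $v$ is the arm's number of pulls, $\mu$ is its fraction of payoffs above $T$, and $a>1$ is fixed by the parameters. Unpulled arms have index $\infty$.

*Example 2.* Let $k=\lceil\sqrt N\rceil$. The best arm returns $1$ with probability $1/N$ and otherwise $\frac12$. Every other arm returns $0$ with probability $N^{-1/2}$ and otherwise $\frac12$. Both criteria hold and $H(\frac12)\le2N$, but Threshold Ascent needs $\Omega(N^{3/2})$ pulls to obtain a $1$ with probability $\frac12$.

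To prove this, put $V=\lfloor cN\rfloor$ for a small constant $c$. Call an inferior arm *lucky* if, for every $v\le V$, its first $v$ payoffs contain at most $\sqrt v/4$ zeros. Markov's inequality at the powers of two shows that an arm is unlucky with probability $O(\sqrt c)$.

Write $U(1,v)=1+b(v)$. Then $b$ is decreasing, $b(v)\ge\sqrt{2/v}$ and $b(4v)\le b(v)/2$. At $T=0$, a lucky arm with $1\le v\le V$ pulls has index at least
$$1-\tfrac1{4\sqrt v}+\tfrac{\sqrt3}2b(v)>1+\tfrac12b(v)\ge U(1,4V).$$
At $T=\frac12$, until a $1$ appears, the least-pulled arm is chosen. So unless a $1$ has appeared, the best arm receives its $(4V+1)$st pull only after every lucky arm has received $V$ pulls. For small $c$, with probability at least $\frac34$, half the inferior arms are lucky and the first $4V$ payoffs of the best arm contain no $1$.

## 3 Lower Bounds

We prove two lower bounds under criterion 1. The first applies to each instance separately. The second shows that the rate in Theorem 1 is minimax optimal.

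### 3.1 Two Lemmas

Let $h(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, and let $h_{ij}$ be its value for arms $i$ and $j$. The first lemma holds even for a policy designed for the particular instance.

**Lemma 3.** *Run any policy for at most $n$ pulls, stopping when it reaches $t$. Let $s_j$ be the probability that it reaches $t$ by a pull of arm $j$. Then*
$$s_j\sum_{i=1}^k\frac1{p_i(t)+h_{ij}}\le192\,n\qquad\text{whenever }s_j>0.$$

*Proof.* Let $n_i$ be the expected number of pulls of arm $i$, so that $s_i=p_i(t)n_i$ and $\sum_in_i\le n$. It suffices to prove
$$s_j\le192\,(p_i(t)+h_{ij})\,n_i\qquad\text{for all }i.\tag{1}$$
This is clear for $i=j$. For $i\ne j$, the random order makes each of the two arms equally likely to be pulled first. So $s_j\le2n_i$, which proves (1) when $h_{ij}>\frac1{16}$.

Otherwise, take an integer $m\ge1$ with $16mh_{ij}\le1$. Truncate the run as soon as $i$ or $j$ has been pulled $m$ times. Let $N_i,N_j$ be the pull counts in the truncated run, and for $l\in\{i,j\}$ put
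$$F_l=N_l/m+\mathbf 1\{\text{the truncated run reaches $t$ by arm }l\}\in[0,2].$$
Let $\mathbb P$ be the law of the truncated run. Let $\mathbb Q$ be its law when the distributions of $i$ and $j$ are exchanged. Because the order is random, $\mathbb E_{\mathbb Q}F_j=\mathbb E_{\mathbb P}F_i$, and $N_i+N_j$ has the same mean under both laws.

Consider the affinity $\int\sqrt{d\mathbb P\,d\mathbb Q}$ of the histories as pulls are added. A pull lowers it by $h_{ij}$ times the integral of $\sqrt{d\mathbb P\,d\mathbb Q}$ over the histories after which $i$ or $j$ is pulled. Since $\sqrt{ab}\le(a+b)/2$, summing over pulls gives
$$h(\mathbb P,\mathbb Q)\le h_{ij}\,\mathbb E_{\mathbb P}[N_i+N_j]\le\tfrac1{16}\mathbb E_{\mathbb P}[F_i+F_j].$$
The triangle inequality in $L^2$ gives $\sqrt{\mathbb E_{\mathbb P}F_j}\le\sqrt{\mathbb E_{\mathbb Q}F_j}+\sqrt{4h(\mathbb P,\mathbb Q)}$. Taking all expectations under $\mathbb P$ from now on,
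$$\mathbb EF_j\le2\,\mathbb EF_i+\tfrac12\mathbb E[F_i+F_j],$$
so $\mathbb EF_j\le5\,\mathbb EF_i$.

If the full run reaches $t$ by arm $j$, then either the truncated run does too or one of $N_i,N_j$ equals $m$. Therefore
$$s_j\le\mathbb E[F_i+F_j]\le6\,\mathbb EF_i\le6\,(1/m+p_i(t))\,n_i.$$
Take $m=\lfloor1/(16h_{ij})\rfloor\ge1/(32h_{ij})$, or let $m\to\infty$ if $h_{ij}=0$. □

The second lemma concerns a *null* instance, in which no arm can exceed $t$, and a *planted* instance that differs from it only in one arm $I$. The two instances, the arm $I$ and an integer $m$ may all be random. The *table* consists of the first $m$ payoffs of $I$ and the first $T$ payoffs of every other arm.

**Lemma 4.** *Suppose that, given $(I,m)$, the null and planted laws of the table are within total variation distance $\frac15$. Suppose also that, in $T$ pulls on the null instance, a policy pulls $I$ more than $m$ times with probability at most $\frac14$. Then on some planted instance the policy reaches $t$ within $T$ pulls with probability less than $\frac12$.*

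*Proof.* Feed the table to the policy. Consider the event that within $T$ pulls it reads an entry $>t$ or requests a missing entry. This event has probability at most $\frac14$ under the null law, and hence at most $\frac9{20}$ under the planted law. It contains the event that $t$ is reached. □

### 3.2 A Lower Bound for Each Instance

**Theorem 2.** *Take any instance satisfying criterion 1 and any $t$ with $p_{i^*}(t)>0$. Put $H=H_{i^*}(t)$. There is an instance with the same best arm, and with $p_i'(x)\le p_i(x)$ for all $i\ne i^*$ and $x\ge t_c$, on which every policy needs $\Omega(H/\log H)$ pulls to reach $t$ with probability $\frac12$. This instance satisfies both criteria.*

*Proof.* Fix $i\ne i^*$ and write $\Delta=\max\{\Delta_{i^*i},\theta_{i^*}(t)\}$. Define
$$p_i'(x)=\sin^2\big(\max\{\theta_{i^*}(x)-\Delta,\,0\}\big).$$
Then $p_i'\le p_i$ above $t_c$, and $p_i'(t)=0$. Both criteria hold because $\sin(\theta-\Delta)/\sin\theta$ increases with $\theta$ on $[\Delta,\pi/2]$.

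Consider the map $\theta\mapsto\inf\{x:\theta_{i^*}(x)\le\theta\}$. It sends the density $\sin2\theta$ on $[0,\pi/2]$ to the distribution of $i^*$. It sends the same density, shifted right by $\Delta$, to the new distribution of $i$. A map cannot increase Hellinger distance, so
$$1-h_{ii^*}\ge\int_\Delta^{\pi/2}\sqrt{\sin2\theta\,\sin(2\theta-2\Delta)}\,d\theta=\frac12\int_\Delta^{\pi-\Delta}\sqrt{\sin^2v-\sin^2\Delta}\,dv.$$
Using $\sqrt{a^2-b^2}\ge a-b^2/a$, the right side is at least $\cos\Delta-\sin^2\Delta\,\ln\cot(\Delta/2)$. Hence
$$h_{ii^*}\le\Delta^2\ln(5/\Delta)=O(\Delta^2\log H),$$
where we used $\Delta\ge\theta_{i^*}(t)\ge H^{-1/2}$. Also $p_{i^*}(t)\le\theta_{i^*}(t)^2$. Only $i^*$ can reach $t$, so Lemma 3 with $s_{i^*}\ge\frac12$ gives the result. □

Call a guarantee *monotone* if it remains valid whenever the inferior arms are replaced by arms that are no better above $t_c$. Theorem 2 shows that no monotone guarantee, for any policy, improves on Theorem 1 by more than logarithmic factors on any instance satisfying criterion 1.

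### 3.3 The Minimax Rate

**Theorem 3.** *Let $H$ be sufficiently large and let $(\ln\ln H)^3\le k\le\sqrt H$. For every policy there are an instance satisfying criterion 1 and a target with $H_{i^*}(t)\le H$, on which the policy needs*
$$\Omega\big(H\log k\,\log(\delta^{-1}\log H)\big)$$
*pulls to reach $t$ with probability $1-\delta$.*

*Proof.* Put $N=H/130$. Let $K$ be the largest power of two with $K\le k$, and let $\beta=\lfloor\frac12\log_2K\rfloor$. For $1\le a\le\beta$, group $a$ consists of $r_a=K2^{-a}\ge\sqrt K$ arms. The remaining arms form group $0$.

In the null instance, an arm of group $a$ draws $U$ uniformly from $(0,1)$ and returns $1-U$ if $U<\frac12$. It returns each of $-1,\dots,-a$ with probability $1/(2\beta)$, and returns $-\infty$ with the remaining probability. The target is $t=1$.

Choose $a$ uniformly from $\{1,\dots,\beta\}$, and choose $I$ uniformly from group $a$. We will plant a stochastically larger distribution in arm $I$. Criterion 1 then holds with $i^*=I$ and $t_c=-a-1$. At that threshold, the tail of $I$ exceeds the tail of each arm in groups $0,\dots,a-1$ by at least $1/(2\beta)$. These arms therefore contribute at most $4k\beta^2\le N$ to $H_I(1)$. There are at most $2r_a$ other arms.

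Consider $T$ pulls on the null instance, and let $T_a$ be the expected number spent on group $a$. For any $W>0$, put $m=\lfloor W/r_a\rfloor$. Since $a$ and $I$ are independent of the null run, Markov's inequality gives
$$\mathbb P[I\text{ is pulled more than $m$ times}]\le\frac1\beta\sum_{a=1}^\beta\frac{T_a}W\le\frac T{\beta W}.\tag{2}$$
Put $\kappa=r_a/N\le\frac12$. We plant in two ways.

*Claim 1.* Some instance requires $\Omega(\beta N\ln(1/\delta))$ pulls.

*Proof (of Claim 1).* Replace each payoff of $I$ by $2$, independently with probability $\kappa$. Then $H_I(1)\le N+2r_a/\kappa=3N$. Take $W=4T/\beta$ in (2). The policy fails if the null run pulls $I$ at most $m$ times and none of the first $m$ payoffs of $I$ is replaced. Since $(1-\kappa)^m\ge e^{-2W/N}$, the average failure probability is at least $\frac34e^{-8T/(\beta N)}$. □

*Claim 2.* Some instance requires $\Omega(\beta N\ln\ln H)$ pulls, even for $\delta=\frac12$.

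*Proof (of Claim 2).* Let $S=\lfloor\log_2(N/k)\rfloor$, so that $\ln S=\Theta(\ln\ln H)$. Choose $s$ uniformly from $\{1,\dots,S\}$ and put $\varepsilon=\sqrt{\kappa2^s}\le1$. For arm $I$, multiply the density of $U$ by $1+\varepsilon$ on the left half of $[2^{-s-1},2^{-s})$ and by $1-\varepsilon$ on the right half. Then replace each payoff by $2$ with probability $1/N$.

At the midpoint of this interval, the density change raises the tail by $\varepsilon2^{-s-2}$, to a value of at most $2^{-s}$. So $\Delta_{Ii}\ge\sqrt\kappa/8$ for every $i\ne I$. Arm $I$ itself contributes at most $N$, and
$$H_I(1)\le N+N+2r_a\cdot64/\kappa=H.$$

Take $W=N\ln S$, so that $m\le(\ln S)/\kappa$. The density perturbations for different $s$ have mean zero and disjoint supports, and each has squared $L^2$ norm $\kappa/2$. Before replacement, the $\chi^2$ divergence of the mixture law of $m$ payoffs from the null law is therefore
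$$\frac{(1+\kappa/2)^m-1}S\le S^{-1/2}.$$
A replacement occurs among these payoffs with probability at most $m/N\le(\ln S)/\sqrt K$. Both bounds tend to zero as $H\to\infty$. By (2), Lemma 4 applies with $T=\lfloor\beta W/4\rfloor$. □

The larger of the two bounds has the required order. □

Carpentier and Locatelli [4] found a necessary factor $\log k$ in the error exponent of fixed-budget best arm identification. Here the factor is needed already at error probability $\frac12$. It arises because each candidate value of $t_c$ points to a different set of plausible arms.

## 4 The Value of the Second Criterion

A model-based method may exploit features of the distributions that no monotone guarantee can use. We now compare distribution-free policies with the strongest such method.

### 4.1 Informed Policies

An *informed* policy is designed with knowledge of $t$, $t_c$ and all $k$ distributions. It does not know which arm is which, and it observes $\max\{X,t_c\}$ in place of a payoff $X$. When the criteria hold at all thresholds we take $t_c=-\infty$, and it observes everything. In this section, $h_{ij}$ refers to the distributions that an informed policy observes.

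Call a target $t\ge t_c$ *$n$-solvable* if some informed policy reaches it within $n$ pulls with probability at least $\frac12$, and $p_i(t)\le1/(4n)$ for all $i\ne i^*$. The last condition says that the target requires the best arm. We relax it in §4.3.

The upper bound uses Round with a different transformation and a different schedule.

> Procedure **SteepTournament**$(R)$:
>
> 1. Initialize $A\leftarrow\{1,\dots,k\}$.
> 2. While $K=|A|$ exceeds $R$, set
> $$A\leftarrow\mathrm{Round}\big(A,\ \lceil R^{7/2}K^{-3/2}\rceil,\ u\mapsto u^{3/4},\ 100K/R^2\big).$$
> 3. Pull each remaining arm $R^2$ times.

### 4.2 Analysis

Under criterion 2, any difference between two distributions must show up in their tails.

**Lemma 5.** *Suppose that, above $t_c$, $p_j\ge p_i$ and $p_i/p_j$ is nonincreasing. Then $h_{ij}\le\frac{16}3\Gamma$, where*
$$\Gamma=\sup_{x\ge t_c}\big(p_j(x)^{3/4}-p_i(x)^{3/4}\big).$$

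*Proof.* Let $p$ and $q$ be the tail functions of the observed payoffs of $j$ and $i$. The ratio $q/p$ is nonincreasing, right-continuous and at most $1$. It is therefore the tail function of an extended real variable $Z\ge t_c$. If $X$ is independent of $Z$ and has tail $p$, then $\min\{X,Z\}$ has tail $q$. Since $h$ is at most the total variation distance, $h_{ij}\le\mathbb P[Z<X]$.

For $x>t_c$ with $p(x-)>0$, the inequality $1-y\le\frac43(1-y^{3/4})$ gives
$$\mathbb P[Z<x]=1-\frac{q(x-)}{p(x-)}\le\frac43\,\Gamma\,p(x-)^{-3/4}.$$
Finally, $\mathbb P[p(X-)\le u]\le u$ for all $u$, so $\mathbb E\,p(X-)^{-3/4}\le4$. □

**Theorem 4.** *In each statement, success means reaching the target with probability at least $\frac12$.*

*(a) Under both criteria, running SteepTournament$(R)$ for $R=1,2,4,\dots$ succeeds on every $n$-solvable target within $O(n\min\{k,\sqrt n\})$ pulls.*

*(b) If $n\ge12k$, then for every policy there is an instance satisfying both criteria, with an $n$-solvable target, on which success takes $\Omega(n\min\{k,\sqrt n\})$ pulls.*

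*(c) If $n\ge12k$ and only criterion 1 is required, the optimal worst-case number of pulls is $\Theta(nk)$.*

*Proof.* (a) The inferior arms account for at most $\frac14$ of the informed policy's success probability. So $s_{i^*}\ge\frac14$ and $p_{i^*}(t)\ge1/(4n)$. Lemma 3 gives $k\le1536n$ and, for every $\eta>0$,
$$\#\{i\ne i^*:h_{ii^*}\le\eta\}\le768n\eta+192.\tag{3}$$

Consider the first run with $R\ge C\sqrt n$, for a large constant $C$. By Lemma 5, an arm not separated from $i^*$ in a round has $h_{ii^*}\le22\gamma$. By (3), the number of such arms is $O(nK/R^2)+192$. This is at most $K/8$, because $K>R$ and $C$ is large.

By Lemmas 1(b) and 2, the round eliminates $i^*$ with probability at most
$$\frac{297}{m\gamma^2}\le0.03\sqrt{R/K}.$$
Each round shrinks $K$ by a factor of at least $\frac32$, so $\sum\sqrt{R/K}\le6$, where the sum is over rounds. Thus $i^*$ enters step 3 with probability at least $0.82$. There it misses the target with probability at most $e^{-C^2/4}$.

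A run with parameter $R$ makes at most $7R^3+3k$ pulls, and also at most $4kR^2$ pulls. Summing over runs gives $O(\min\{n^{3/2}+k\log n,\ kn\})$. Since $k=O(n)$, this proves (a).

(b) Put $N=\lfloor n/12\rfloor\ge k$, $\varepsilon=N^{-1/2}$ and $r=\min\{k,\lfloor\sqrt N\rfloor\}$. Let $D$ be a large integer, let $t=2D$, and draw independent fair bits $\omega_0,\dots,\omega_D$. These bits are part of the instance. Each pull uses fresh independent variables $z,z'$, uniform on $\{0,\dots,D-1\}$, and independent variables
$$X=\begin{cases}t+1&\text{with probability }1/N\\2z+\omega_z&\text{otherwise,}\end{cases}\qquad Z=\begin{cases}2z'+1-\omega_{z'}&\text{with probability }\varepsilon\\t&\text{otherwise.}\end{cases}$$
In the null instance, $r$ *live* arms return $\min\{X,Z\}$ and the others return $-\infty$. In the planted instance, a uniformly chosen live arm $I$ returns $X$ instead. The tail of any other live arm, divided by that of $I$, is the tail of $Z$. So both criteria hold at all thresholds.

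An informed policy can visit the arms in turn, leaving an arm as soon as it returns a value outside the support of $X$. A pull of an inferior live arm does so with probability at least $\varepsilon\,\mathbb P[z'<z]\ge\varepsilon/4$. The expected time to reach $t$ is at most $k+4r/\varepsilon+N\le6N$. By Markov's inequality, $t$ is $n$-solvable.

We apply Lemma 4 with $m=\lfloor N/100\rfloor$ and $T=\lfloor rN/400\rfloor$. On the null instance, $I$ is pulled more than $m$ times with probability at most $T/(r(m+1))\le\frac14$.

It remains to compare the tables. As $D\to\infty$, all the indices $z,z'$ used in a table are distinct with probability tending to one. The bits they select are then independent and fair. Up to $o(1)$ in total variation, we may therefore replace every $2z+\omega_z$ and every $2z'+1-\omega_{z'}$ by an independent uniform variable on $\{0,\dots,2D-1\}$.

After this replacement the entries are independent, and only those of arm $I$ differ in law. Discarding the events $X=t+1$ in those entries costs at most $2m/N\le0.02$. A planted entry is then uniform. A null entry is uniform with probability $1-\varepsilon$, and otherwise is the minimum of two uniform variables. Its likelihood ratio to the uniform law thus lies in $[1-\varepsilon,1+\varepsilon]$. The total variation distance between the tables is at most
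$$o(1)+0.02+\tfrac12\sqrt{(1+\varepsilon^2)^m-1}<\tfrac15 .$$
Lemma 4 now proves (b).

(c) Any policy making $n$ pulls can be simulated on the first $n$ payoffs of each arm. So round-robin sampling succeeds within $nk$ pulls.

For the lower bound, modify the construction in (b). Let all $r=k$ arms be live, with null payoff $2z+\omega_z$, and put $t=2D+1$. The planted arm returns $t+1$ with probability $1/N$, and otherwise returns $2(z+1)+1-\omega_{z+1}$. Criterion 1 holds at all thresholds. The two supports are disjoint, so an informed policy recognizes an arm from one pull, and $t$ is $n$-solvable. The same argument with distinct indices puts the tables within $m/N+o(1)$ of each other. Lemma 4 applies with the same $m$ and with $T=\lfloor kN/400\rfloor$. □

### 4.3 Discussion

**Why Informed Policies See Only the Tail.** The criteria say nothing about payoffs below $t_c$. The instances in part (c) satisfy both criteria with $t_c=t$. So if informed policies could use the payoffs below $t_c$, the slowdown would again be $\Theta(k)$.

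**Targets That Several Arms Can Reach.** If the criteria hold for every pair of arms, the exponent $\frac32$ holds for all targets.

**Corollary 2.** *Suppose that every pair of arms satisfies the hypothesis of Lemma 5 in one direction or the other. There is an algorithm, given only $k$, with the following property. If an informed policy reaches $t\ge t_c$ within $n$ pulls with probability $\frac12$, then the algorithm does so within $O(n^{3/2}\log^3k\,\log\log(kn))$ pulls.*

*Proof.* For each integer $0\le b\le\log_2k$, form a subset by keeping each arm independently with probability $2^{-b}$. Interleave the doubling algorithm of Theorem 1, with $\delta=0.1$, on the nonempty subsets.

Number the arms from best to worst. Those with $p_j(t)<1/(4n)$ contribute at most $\frac14$ to the informed policy's success probability. So some $j$ has $p_j(t)\ge1/(4n)$ and $s_j\ge1/(4j(1+\ln k))$.

Let $g\le j<i$. Since $p^{3/4}-q^{3/4}\le\frac32(\sqrt p-\sqrt q)$ for $p\ge q$, Lemma 5 gives $\Delta_{gi}\ge h_{ij}/8$. Using $p+h\le\frac32(p+h^2)/\sqrt p$, we obtain
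$$\max\{\Delta_{gi},\theta_g(t)\}^{-2}=O\left(\frac1{p_j(t)+h_{ij}^2}\right)=O\left(\frac{\sqrt n}{p_i(t)+h_{ij}}\right).$$
For $i\le j$, the left side is at most $4n$. These bounds do not depend on $g$, and by Lemma 3 they sum to $O(jn^{3/2}\log k)$.

Take $b$ with $\min\{1,4/j\}\le2^{-b}\le8/j$. Its subset contains some $g\le j$ with probability at least $1-e^{-4}$. By Markov's inequality, the bounds sum to $O(n^{3/2}\log k)$ over the subset with probability at least $0.9$. When both events occur, Theorem 1 applies to the subset with this value of $H$. Interleaving costs a further factor $O(\log k)$. □

## 5 Conclusions

Under the first criterion of Streeter and Smith, the minimax number of pulls needed to reach a target of complexity $H$ is $\Theta(H\log k\,\log(\delta^{-1}\log H))$, for $k$ in the range of Theorem 3. One algorithm attains this rate without knowing the target, the critical threshold or any property of the distributions. The second criterion limits what a model of the tails can add: it reduces the advantage of a perfect model from $\Theta(k)$ to $\Theta(\min\{k,\sqrt n\})$.

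The bounds for individual instances match only up to logarithmic factors, and we have not determined whether criterion 2 removes the factor $\log k$ from Theorem 3. We have not optimized the constants or evaluated the algorithms experimentally.
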